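# The SDE of SAM: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Compagnoni et al. (2023) says that Sharpness-Aware Minimization (SAM) and two of its variants are approximated by stochastic differential equations (SDEs), with a weak error linear in the learning rate. We give a short, self-contained proof. The algorithm and its SDE both stay close to the gradient flow, and their mean displacements from it satisfy the same linear equation up to the required error. The argument needs no moment matching, no Milstein theorem and no regularity of a Markov semigroup. It uses three derivatives of the loss instead of seven, and two of the test function instead of six. We also study what happens when the gradients used for normalization vanish.

## 1 Introduction

Training a model amounts to minimizing a loss $f(x)=\mathbb E f_\gamma(x)$ over $x\in\mathbb R^d$, where $\gamma$ is a random data point or mini-batch. Stochastic gradient descent (SGD) moves along $-\nabla f_{\gamma_k}(x_k)$, where the $\gamma_k$ are independent copies of $\gamma$. Sharpness-aware methods first displace the point at which the gradient is evaluated:

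$$x_{k+1}=x_k-\eta\,\nabla f_{\gamma_k}\big(x_k+\rho\, v_{\gamma_k}(x_k)\big).\tag{1}$$

Here $\eta$ is the learning rate and $\rho$ is the radius. Three choices of the direction $v_\gamma$ are of interest.

| Algorithm | $v_\gamma$ | Regularized loss $\tilde f$ |
|---|---|---|
| USAM (Andriushchenko & Flammarion, 2022) | $\nabla f_\gamma$ | $f+\frac\rho2\,\mathbb E\lvert\nabla f_\gamma\rvert^2$ |
| DNSAM (Compagnoni et al., 2023) | $\nabla f_\gamma/\lvert\nabla f\rvert$ | $f+\rho\,\lvert\nabla f\rvert$ |
| SAM (Foret et al., 2021) | $\nabla f_\gamma/\lvert\nabla f_\gamma\rvert$ | $f+\rho\,\mathbb E\lvert\nabla f_\gamma\rvert$ |

For $\rho=\mathcal O(\sqrt\eta)$, Compagnoni et al. (2023) approximate (1) to weak order one by an SDE with drift $-\nabla\tilde f$. These are their Theorems 3.2, 3.4 and 3.5, stated formally as Theorems A.4, A.9 and A.12. They expand the moments of one step of each process and then invoke a theorem of Milstein to pass from one step to many.

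This paper contributes the following.

1. **A direct proof.** One argument, consisting of a martingale bound, Taylor's formula and Gronwall's inequality, treats all three algorithms (Appendix A).
2. **An explicit expansion.** The proof identifies the common value of the two expectations up to $\mathcal O(\eta)$. This settles the regime $\rho=\mathcal O(\eta)$ at the same time.
3. **Vanishing gradients.** The original argument does not apply where the normalization makes the drift singular. We show that the SAM theorem still holds from almost every starting point, and that the DNSAM theorem needs a moment condition. The main proof does not use these two supplements.

## 2 Related Work

**SDE Approximations of SAM.** The proof of Compagnoni et al. (2023) follows Li et al. (2017) and rests on Milstein (1986). The theorem is restated in the same framework in the thesis of Compagnoni (2026). Luo et al. (2025) decouple $\eta$ from $\rho$ and replace the Itô–Taylor expansion by Dynkin's formula. They also point out that SAM is undefined at zero gradients.

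**SDE Approximations of SGD.** Li et al. (2019) give a complete account of the passage from one step to many. It requires derivative bounds for the test function after it has been propagated by the dynamics. The shortest version we know is the semigroup proof of Feng et al. (2018), for SGD with losses bounded in $C^5$ and test functions bounded in $C^4$. Our proof never propagates the test function, so this step disappears.

It is known that weak order one does not depend on the diffusion coefficient (Feng et al., 2018; Hu et al., 2019; Perko, 2025). Closest to our argument is Remark 2.2 of Feng et al., which explains their theorem by noting that the deviation from the gradient flow has size $\sqrt\eta$ and mean $\mathcal O(\eta)$. We make that explanation the proof.

**ODE Approximations.** The ingredients are classical. The martingale and Gronwall estimate goes back at least to Kurtz (1971), and linearization around the noiseless path is the small-noise expansion of Freidlin & Wentzell (2012, Chapter 2). Armbruster (2016) uses Taylor's formula and moment equations to avoid semigroups in mean-field limits. The faster convergence of expectations appears in Gast (2017) and Allmeier & Gast (2024). What we add is that the SAM correction already carries a factor $\rho=\mathcal O(\sqrt\eta)$, so it only needs a Lipschitz estimate along one deterministic curve. The use of maximal functions along almost every trajectory in Appendix B is inspired by Crippa & De Lellis (2008).

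## 3 Formal Statements & Insights: The SDEs

Fix $T,c>0$ and $x_0\in\mathbb R^d$, and let $0<\eta<1$ and $0\le\rho\le c\sqrt\eta$. Constants in $\lesssim$ and $\mathcal O(\cdot)$ do not depend on $\eta$, $\rho$, the time in $[0,T]$, or the state $x$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Let $G^2$ be the set of $C^2$ functions whose derivatives up to order two grow at most polynomially.

**Definition 3.1 (Weak Approximation).** A process $X$ is an *order 1 weak approximation* of $(x_k)$ if, for every $g\in G^2$,
$$\max_{k\le T/\eta}\big|\mathbb E g(x_k)-\mathbb E g(X_{k\eta})\big|\lesssim\eta .$$

**Assumption 3.2.** Each $f_\gamma$ is $C^3$, the vector $\nabla f_\gamma(0)$ has moments of all orders, and there are constants $L,q>0$ such that
$$|\nabla^2f_\gamma(x)|\le L,\qquad |\nabla^3f_\gamma(x)|\le L(1+|x|)^q .$$

We assume this throughout. It is weaker than Assumption A.3 of Compagnoni et al., and it also allows additive Gaussian gradient noise. The function $f$ inherits both bounds.

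The three SDEs have the form

$$dX_t=-\big(\nabla f+\rho h\big)(X_t)\,dt+\sqrt\eta\,\sigma(X_t)\,dW_t,\qquad X_0=x_0,\qquad h:=\mathbb E\big[\nabla^2f_\gamma\,v_\gamma\big].\tag{2}$$

In each case below, $\nabla f+\rho h=\nabla\tilde f$ by the chain rule. For USAM and SAM, the diffusion coefficient is

$$\sigma=\big(\Sigma+\rho(\Xi+\Xi^\top)\big)^{1/2},\qquad \Sigma=\operatorname{Cov}(\nabla f_\gamma),\qquad \Xi=\operatorname{Cov}(\nabla f_\gamma,\nabla^2f_\gamma v_\gamma).\tag{3}$$

If the matrix under the root has negative eigenvalues, we replace them by zero. Our results hold for every weak solution of (2) on $[0,T]$, and uniqueness is not used.

The reference curve is the gradient flow
$$\dot y_t=-\nabla f(y_t),\qquad y_0=x_0,\qquad \Gamma:=\{y_t:0\le t\le T\}.$$

### 3.1 USAM SDE

**Theorem 3.3 (USAM SDE).** *The SDE (2)–(3) is an order 1 weak approximation of USAM.*

### 3.2 DNSAM SDE

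As in the original statement, the noise is additive here: $\nabla f_\gamma=\nabla f+Z$, where $Z$ does not depend on $x$. The first step is defined only if $\nabla f(x_0)\neq0$.

**Theorem 3.4 (DNSAM SDE).** *Let $\nabla f(x_0)\ne0$, and let $X$ solve (2) with $\sigma=(I+\rho\nabla^2f/|\nabla f|)\Sigma^{1/2}$. For $g\in G^2$ and $k\le T/\eta$,*
$$\big|\mathbb E g(x_k)-\mathbb E g(X_{k\eta})\big|\lesssim\eta\,\big(1+\|g(x_k)\|_2+\|g(X_{k\eta})\|_2\big)$$
*whenever the right side is finite.*

The error is therefore $\mathcal O(\eta)$ for bounded $g$. It is $\mathcal O(\eta)$ for all $g\in G^2$ when both processes have moments bounded uniformly in $\eta$ and time. The Milstein argument needs such bounds too (see Li et al., 2019, Section 4.1). Compagnoni et al. do not list them, and Proposition 4.2 shows that the statement is false without them.

### 3.3 SAM SDE

**Theorem 3.5 (SAM SDE).** *The SDE (2)–(3) is an order 1 weak approximation of SAM in each of the following cases:*

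*(a) $\gamma$ takes finitely many values, and no denominator $|\nabla f_\gamma|$ vanishes on $\Gamma$;*

*(b) $h$ is locally Lipschitz in a neighborhood of $\Gamma$.*

This contains the original theorem. There $\gamma$ takes finitely many values, and the SDE is written on $\mathbb R^d$ with $|\nabla f_\gamma|$ in the denominators. If these coefficients are defined, then (a) holds for every $x_0$. Moreover, the original proof applies its Lemma A.1, which assumes that the drift has continuous derivatives on $\mathbb R^d$. That gives (b) for every $x_0$. We need only one of the two properties, and only near $\Gamma$. Wherever a denominator vanishes, we set the quotient to zero.

Case (b) also covers additive nondegenerate Gaussian noise, for every $x_0$. Indeed, $h=\nabla^2f\;n(\nabla f)$, where $n(w)=\mathbb E[(w+Z)/|w+Z|]$ is a Gaussian convolution of a bounded function and hence smooth.

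### 3.4 Comparison: (U)SAM vs SGD

Let $z$ solve the linear equation
$$z_t=-\int_0^t\big(\nabla^2f(y_s)z_s+h(y_s)\big)\,ds,$$
which involves neither $\eta$ nor $\rho$. We prove Theorems 3.3 and 3.5 by showing that both $U_t=x_{\lfloor t/\eta\rfloor}$ and $U_t=X_t$ satisfy

$$\mathbb E g(U_t)=g(y_t)+\rho\,\nabla g(y_t)\cdot z_t+\mathcal O(\eta).\tag{4}$$

The SDE of SGD is the case $\rho=0$. It therefore approximates USAM and SAM to order one when $\rho=\mathcal O(\eta)$. When $\rho=\sqrt\eta$, its error has order $\sqrt\eta$ wherever $\nabla g(y_t)\cdot z_t\ne0$.

Expansion (4) holds for any diffusion coefficient of linear growth. In particular, it covers the simplified coefficient $(I+\rho\nabla^2f)\Sigma^{1/2}$ in Corollary 3.3 of Compagnoni et al.

## 4 Behavior Near Vanishing Gradients - Theory

Suppose now that the denominators have zeros, and that the quotients are set to zero there. The drift may then be discontinuous, so the original proof is unavailable. The following results are proved in Appendix B.

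**Proposition 4.1 (SAM).** *Let $\gamma$ take finitely many values. For Lebesgue-almost every $x_0$, the SDE (2)–(3) is an order 1 weak approximation of SAM, with no condition on the zeros of the $\nabla f_\gamma$.*

**Proposition 4.2 (DNSAM).** *Let $d=1$, $f_\gamma(x)=x^2/2\pm x$ with equal probabilities, $x_0=1$, $T=2$ and $\rho=\sqrt\eta$. Every solution of the DNSAM SDE satisfies $\mathbb E X_t^4\lesssim1$. However, $\max_{k\le T/\eta}\mathbb E x_k^4\to\infty$ along a sequence $\eta\to0$ for which the iteration never divides by zero.*

## 5 Discussion

### 5.1 Future Work

The diffusion coefficient does not appear in (4). Identifying the Hessian-dependent term of (3) thus requires a finer notion of approximation than weak order one.

### 5.2 Limitations

The constants depend on $T$ and $x_0$. For the discontinuous extension of SAM in Section 4, we do not settle the remaining null set of starting points, at which both (a) and (b) fail. The original argument does not cover these points either.

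### 5.3 Conclusion

Two processes within $\mathcal O(\sqrt\eta)$ of the same curve agree to weak order one as soon as their means do. For SAM and its SDE, both means are determined by one linear equation.

## Appendix A. Theoretical Framework - SDEs

For a path $u$, write $u^*=\sup_{t\le T}|u_t|$. Besides Taylor's formula and Gronwall's inequality, we use the Burkholder–Davis–Gundy (BDG) inequality. For a martingale $M$ started at zero, with quadratic variation $[M]$, and for $p\ge2$, it states that
$$\|M^*\|_p^2\le C_p\,\big\|[M]_T\big\|_{p/2}.$$

In the next theorem, $v_\gamma$ is any measurable direction field, and $\sigma(X_t)$ in (2) may be replaced by any progressively measurable process $\sigma_t$. The letter $U$ denotes either $U_t=x_{\lfloor t/\eta\rfloor}$ or $U_t=X_t$.

**Theorem A.1.** *Assume that*

$$\|v_\gamma(x)\|_p\lesssim1+|x|\ \text{ for each }p\ge2,\qquad |\sigma_t|\lesssim1+|X_t|,\tag{G}$$

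*and that, uniformly over bounded measurable paths $u$,*

$$\int_0^T|h(u_t)-h(y_t)|\,dt\lesssim(u-y)^*.\tag{H}$$

*Then $\|(U-y)^*\|_p\lesssim\sqrt\eta$ for each $p\geq 2$, and (4) holds for each $g\in G^2$. In particular, $X$ is an order 1 weak approximation of (1).*

Under (G) we have $|h(x)|\lesssim1+|x|$. Hence **(H) holds whenever $h$ is locally Lipschitz near $\Gamma$**. Indeed, the bound $|h(x)-h(y_t)|\lesssim|x-y_t|$ follows from compactness of $\Gamma$ when $|x-y_t|$ is small, and from linear growth otherwise.

**Lemma A.2.** *Assume (G), and put $b=\nabla f+\rho h$. For each $p\ge2$,*
$$U_t=x_0-\int_0^tb(U_s)\,ds+R_t,\qquad\text{where}\quad \|U^*\|_p\lesssim1,\quad \|R^*\|_p\lesssim\sqrt\eta,\quad |\mathbb ER_t|\lesssim\eta .$$

*Proof of Lemma A.2.* For the SDE, $R_t=\sqrt\eta\int_0^t\sigma_s\,dW_s$. Stop $X$ when $|X|$ reaches $n$. By linear growth and BDG, the function $\phi(t)=\mathbb E\sup_{s\le t}|X_s|^p$ of the stopped process satisfies $\phi(t)\lesssim1+\int_0^t\phi$, uniformly in $n$. Gronwall's inequality and $n\to\infty$ give $\|X^*\|_p\lesssim1$. So $R$ is a centered martingale, and BDG gives $\|R^*\|_p\lesssim\sqrt\eta$.

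For the iteration, put $F_\gamma(x)=\nabla f_\gamma(x+\rho v_\gamma(x))$ and $F=\mathbb EF_\gamma$. Since $\nabla f_\gamma$ is $L$-Lipschitz, $\|F_\gamma(x)\|_p\lesssim1+|x|$. As $\gamma_j$ is independent of $x_j$,
$$1+\|x_{j+1}\|_p\le(1+C\eta)(1+\|x_j\|_p).$$
Thus $x_j$ and $F_{\gamma_j}(x_j)$ are bounded in every $L^p$ for $j\le T/\eta$. Summing the lengths of the steps gives $\|U^*\|_p\lesssim1$. Taylor's formula gives

$$|F(x)-b(x)|\le\tfrac L2\rho^2\,\mathbb E\Big[|v_\gamma(x)|^2\big(1+|x|+\rho|v_\gamma(x)|\big)^q\Big]\lesssim\eta\,(1+|x|)^{q+2}.\tag{5}$$

With $k=\lfloor t/\eta\rfloor$, summing (1) yields
$$R_t=\eta\sum_{j<k}(F-F_{\gamma_j})(x_j)+\eta\sum_{j<k}(b-F)(x_j)+(t-k\eta)\,b(x_k).$$
The first term is a centered martingale with at most $T/\eta$ increments, each $\mathcal O(\eta)$ in $L^p$. By BDG, its supremum is $\mathcal O(\sqrt\eta)$ in $L^p$. The suprema of the other two terms are $\mathcal O(\eta)$ in $L^p$, by (5) and the moment bounds on $U^*$. ∎

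*Proof of Theorem A.1.* By Lemma A.2, the displacement $e=U-y$ satisfies

$$e_t=-\int_0^t\big(\nabla f(U_s)-\nabla f(y_s)\big)\,ds-\rho\int_0^th(U_s)\,ds+R_t.\tag{6}$$

*Size of the displacement.* Gronwall's inequality gives $e^*\lesssim\rho(1+U^*)+R^*$, so $\|e^*\|_p\lesssim\sqrt\eta$. Put $m_t=\mathbb Ee_t$. For $\varphi\in G^2$, the remainder in the first-order Taylor expansion of $\varphi(U_t)$ at $y_t$ is at most $C|e_t|^2(1+|e_t|)^r$ for some $C$ and $r$. Therefore

$$\mathbb E\varphi(U_t)=\varphi(y_t)+\nabla\varphi(y_t)\cdot m_t+\mathcal O(\eta).\tag{7}$$

*Mean of the displacement.* Take expectations in (6). In the first integral, apply (7) to the components of $\nabla f$. In the second, replace $h(U_s)$ by $h(y_s)$, which by (H) costs $\mathcal O(\rho\,\mathbb Ee^*)=\mathcal O(\eta)$. We obtain
$$m_t=-\int_0^t\big(\nabla^2f(y_s)\,m_s+\rho h(y_s)\big)\,ds+\mathcal O(\eta).$$
The function $\rho z$ solves this equation without the error term. Hence $m_t=\rho z_t+\mathcal O(\eta)$ by Gronwall's inequality, and (7) with $\varphi=g$ is (4). Subtracting the two instances of (4) at $t=k\eta$ completes the proof. ∎

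### A.1 Formal Derivation - USAM

*Proof of Theorem 3.3.* We have $\|\nabla f_\gamma(x)\|_p\lesssim1+|x|$. By Cauchy–Schwarz, $|\Sigma|+|\Xi|\lesssim(1+|x|)^2$, so (G) holds. By Assumption 3.2, $h=\mathbb E[\nabla^2f_\gamma\nabla f_\gamma]$ is locally Lipschitz, so (H) holds. Apply Theorem A.1. ∎

### A.2 Formal Derivation - DNSAM

*Proof of Theorem 3.4.* Since $\frac d{dt}\nabla f(y_t)=-\nabla^2f(y_t)\nabla f(y_t)$, on $[0,T]$ we have
$$|\nabla f(y_t)|\ge2a,\qquad\text{where } a:=\tfrac12e^{-LT}|\nabla f(x_0)|>0.$$
Replace the denominator of $v_\gamma$ by $\max(|\nabla f|,a)$. The resulting field $\bar h=\nabla^2f\,\nabla f/\max(|\nabla f|,a)$ is bounded and locally Lipschitz.

Let $\bar x_k$ be the modified iteration, driven by the same $\gamma_k$. Let $\bar X$ follow $X$ until the first time $\tau$ at which $|\nabla f(X_t)|\le a$, and follow the ODE with drift $-(\nabla f+\rho\bar h)$ afterwards. Then $\bar X$ solves the modified equation (2) with the bounded coefficient $\sigma_t=\mathbf 1_{t<\tau}\,\sigma(X_t)$. Theorem A.1 gives
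$$|\mathbb Eg(\bar x_k)-\mathbb Eg(\bar X_{k\eta})|\lesssim\eta.$$

Let $\bar U$ be either modified process. If $(\bar U-y)^*<a/L$, then $|\nabla f(\bar U_t)|>a$ throughout, and so $U=\bar U$. By Theorem A.1 with $p=4$ and Markov's inequality, the complementary event has probability $\mathcal O(\eta^2)$. Cauchy–Schwarz now gives
$$|\mathbb Eg(U_t)-\mathbb Eg(\bar U_t)|\lesssim\eta\,\big(\|g(U_t)\|_2+\|g(\bar U_t)\|_2\big).$$
Since $\|g(\bar U_t)\|_2\lesssim1$ by Lemma A.2, the theorem follows. ∎

### A.3 Formal Derivation - SAM

*Proof of Theorem 3.5.* Since $|v_\gamma|\le1$, condition (G) holds as for USAM. In case (a), each of the finitely many fields $\nabla^2f_\gamma\nabla f_\gamma/|\nabla f_\gamma|$ is $C^1$ near $\Gamma$, so (b) holds. Case (b) gives (H). Apply Theorem A.1. ∎

## Appendix B. Vanishing Gradients

### B.1 SAM

*Proof of Proposition 4.1.* Condition (G) holds as before. It suffices to prove (H) for almost every $x_0$ in a given ball. Choose a ball $B$ containing all points within distance $4$ of the corresponding curves $\Gamma$. Let $K$ bound all $|\nabla^3f_\gamma|$ on a larger concentric ball $B'$.

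*Convexity.* For $x,x'\in B'$,
$$|\nabla f_\gamma(x')|\ge v_\gamma(x)\cdot\nabla f_\gamma(x')\ge|\nabla f_\gamma(x)|+\nabla^2f_\gamma(x)v_\gamma(x)\cdot(x'-x)-\tfrac K2|x'-x|^2 .$$
Thus $\Psi(x)=\mathbb E|\nabla f_\gamma(x)|+\frac K2|x|^2$ is convex on $B'$, with subgradient $h(x)+Kx$ at $x$. Its distributional Laplacian, restricted to $B$, is a finite positive measure $\mu$.

*Oscillation of $h$.* Fix $y\in\Gamma$ and $0<r\le1$. The function
$$\chi(x)=\Psi(x)-\Psi(y)-(h(y)+Ky)\cdot(x-y)$$
is convex and nonnegative. Its average $A(s)$ over the sphere of radius $s$ about $y$ is convex and nondecreasing, with $A(0)=0$. By the divergence theorem, for almost every $s<4$,
$$A(s)\le sA'(s)=c_d\,s^{2-d}\mu(B(y,s)).$$
Hence $A(3r)\lesssim r^{2-d}\mu(B(y,4r))$.

If $|x-y|\le2r$, Jensen's inequality bounds $\chi(x)$ by its average over $B(x,r)$, which is at most $3^dA(3r)$. If $|x-y|\le r$, every nonzero subgradient $w$ of $\chi$ at $x$ therefore satisfies $r|w|\le\chi(x+rw/|w|)\le3^dA(3r)$. Taking $w=h(x)-h(y)+K(x-y)$ gives

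$$\sup_{|x-y|\le r}|h(x)-h(y)|\lesssim r+r^{1-d}\mu(B(y,4r)).\tag{8}$$

*Integration along the flow.* Let $\Phi_t$ be the gradient flow map, and define the finite measure $\nu(E)=\int_0^T\mu(\Phi_tE)\,dt$. The Hardy–Littlewood maximal theorem for finite measures says that $\sup_{s>0}s^{-d}\nu(B(x_0,s))<\infty$ for almost every $x_0$. Fix such a point. Since $\Phi_t^{-1}$ is $e^{LT}$-Lipschitz,
$$\int_0^T\mu(B(y_t,4r))\,dt\le\nu\big(B(x_0,4e^{LT}r)\big)\lesssim r^d .$$
Integrating (8) proves (H) for paths with $r=(u-y)^*\le1$. For $r>1$, it follows from $|h|\le L$. ∎

### B.2 DNSAM

*Proof of Proposition 4.2.* The SDE is
$$dX_t=-(X_t+\rho\operatorname{sgn}X_t)\,dt+\sqrt\eta\,(1+\rho/|X_t|)\,dW_t.$$
Its drift is locally bounded and its diffusion coefficient is bounded away from zero. A one-dimensional SDE with these properties has a weak solution up to explosion (Karatzas & Shreve, 1991, Theorem 5.5.15). The generator applied to $x^4$ is at most $-4x^4+6(|x|+1)^2$, which is bounded above. Itô's formula and stopping therefore exclude explosion and give $\mathbb EX_t^4\lesssim1$ for every solution.

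The iteration is
$$x_{j+1}=x_j-\rho^2(x_j\pm1)(1+\rho/|x_j|).$$
Each possible value of $x_j$ is given by one of finitely many rational functions of $\rho$, all equal to $1$ at $\rho=0$. Hence only countably many $\eta$ lead to a division by zero.

Let $u_j(\eta)$ be the trajectory in which every sign is $+$, and fix $k\ge2$. Let $(0,\eta_k)$ be the maximal interval of this form on which $u_1,\dots,u_k$ are all positive. It is nonempty because $u_j\to1$ as $\eta\to0$. On this interval, $u_{j+1}\le u_j-\eta$ for $j<k$. So $\eta_k\le1/k$, and $u_j\ge\eta$ for $j<k$.

By induction, $u_1,\dots,u_k$ are continuous at $\eta_k$, and $u_1,\dots,u_{k-1}$ are positive there. Maximality forces $u_k(\eta_k)=0$. Consequently, as $\eta\uparrow\eta_k$,
$$|u_{k+1}|\ge\eta^{3/2}/u_k-u_k\to\infty,\qquad \mathbb Ex_{k+1}^4\ge2^{-k-1}u_{k+1}^4\to\infty .$$
For each $k$, choose $\eta<\eta_k$ outside the countable exceptional set such that $\mathbb Ex_{k+1}^4\ge k$. Since $(k+1)\eta\le2=T$, this is the required sequence. ∎
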